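# A Service Chain Is Stable in Every Subcritical FIFO Network Exactly When No Task Enlarges Its Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forwarding and offloading strategies for service chains are often computed by minimizing a sum of M/M/1 costs, on the premise that this sum measures delay. We determine for which chains a finite cost guarantees stability when links serve packets first-in first-out (FIFO). We assume Poisson inputs, deterministic or exponential service times, and a separate queue for each task at a processor. If no task enlarges its packets, every loop-free strategy of finite cost is stable. If some task enlarges them, by any factor, then for every $\rho>0$ there is a network with heterogeneous links and processors in which the unique optimal flow has all utilizations at most $\rho$, yet its backlog grows linearly with positive probability. This holds even if each packet changes size only once and the enlarging applications carry an arbitrarily small share of the input. The same network has a stable strategy of nearly optimal cost. The networks we construct are finite but very large.

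## I. Introduction

Edge networks increasingly process data while they carry it. A stream may be filtered at one node, decoded at a second and rendered at a third, and each task in such a *service chain* changes the size of its packets. Compression shrinks them, while decompression and super-resolution enlarge them.

Zhang, Liu and Yeh [1] solve the joint forwarding and offloading problem for service chains in arbitrary topologies, allowing both kinds of task. Their method applies to convex costs. Its main instance charges $F/(\mu-F)$ for a link of capacity $\mu$ carrying flow $F$. This is the mean occupancy of an M/M/1 queue, and for this reason the minimizer is called delay-optimal.

On a FIFO link, however, packets of different stages wait behind one another. FIFO networks with utilizations below one are stable when all packets at a queue have the same mean service time [4], [5]. They can be unstable when these means differ widely [6]–[8]. Service chains lie between the two cases. Service time on a link is always size divided by capacity, sizes change only at computation steps, and an optimizer chooses the routes. We ask for which chains this structure guarantees stability.

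Under Poisson inputs, deterministic or exponential service, and per-task processor queues, our contributions are the following.

- We show that a chain is stable in every network, under every loop-free strategy of finite cost, if and only if its packet sizes never increase. Sufficiency is a short reduction to a theorem of Bramson [5]. Necessity is our main result.
- We show that one enlargement per packet, by any factor, can destabilize the *unique optimal* flow at arbitrarily low utilization. The construction chooses the topology, the capacities and the node-dependent task workloads.
- We identify the least packet padding that makes a given chain stable in all networks.

Section II reviews related work, and Section III gives the model and the theorems. Section IV builds an acyclic network that uses single-step computations to hold traffic back for as long as we wish. Section V closes it into an unstable loop and makes its routes optimal. Section VI treats padding.

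## II. Related Works

**Forwarding and offloading.** Node-based minimum-delay routing is due to Gallager [2]. It was extended to single-step computation in [3] and to service chains in [1]. These works optimize a function of the average flows. Other works obtain throughput optimality by reacting to queue lengths [9], [10], or analyze offloading delay with queueing network models [11]. Fidler and Schmitt [12] add data scaling to network calculus. Our question is whether the static optimum is stable with ordinary FIFO links.

**Stability of FIFO networks.** Bramson [5] proved stability for networks of *Kelly type*, in which mean service times depend only on the station. Bramson [6] and Seidman [8] gave unstable FIFO networks with utilizations below one. The closest result to ours is [7], which obtains instability at arbitrarily small utilization. There, routes revisit each station for one slow step and several quick ones, so the work per packet rises and falls repeatedly by large factors. With equal packet sizes, low-load instability is known when an adversary controls the injections [13], [14].

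We borrow from these works the idea of using one burst to hold back another stream. Our construction was also guided by the entropy function of [5]. In contrast to [7], a packet here needs to change size only once, by an arbitrarily small factor, and the routes form a unique optimum. In contrast to [13], [14], the inputs are Poisson.

## III. Queueing Model for Service Chain Applications

### A. Network Model

**Applications and strategies.** We use the model of [1]. The network is a strongly connected graph with bidirectional links. Application $a$ has a chain of $K$ tasks, input rates at its sources, and one destination. A packet is in stage $(a,k)$ after $k$ tasks and then has size $L_k$. We call $L=(L_0,\dots,L_K)$ the *profile* of $a$. A profile is *non-expanding* if $L_0\ge L_1\ge\dots\ge L_K$.

A strategy $\phi$ specifies the probabilities with which each node sends a packet of each stage to a neighbor or to its processor. It is loop-free if no stage has a forwarding loop. Processing a packet of stage $(a,k)$ at node $i$ takes work $w_i(a,k)>0$.

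**Cost.** Let $F_e$ be the mean bit rate on link $e$, whose capacity is $\mu_e$. Let $G_i$ be the mean workload at node $i$, whose speed is $s_i$. The problem is

$$\min_\phi\; T(\phi)=\sum_e \frac{F_e}{\mu_e-F_e}+\sum_i\frac{G_i}{s_i-G_i},\tag{1}$$

with $T=\infty$ unless all utilizations $F_e/\mu_e$ and $G_i/s_i$ are below one.

**Queues.** Inputs are independent Poisson processes. Each link has one FIFO queue. Each processor has one FIFO queue per stage, and divides its speed among these queues in fixed shares proportional to their workloads. The mean service time is size divided by capacity on a link, and work divided by allotted speed at a processor. Service times either equal their means or are independent and exponential. Our results hold in both cases.

Let $Z(t)$ be the number of packets in the network, which starts empty. *Stable* means positive Harris recurrent.

### B. Stability of Service Chains

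**Theorem 1.** *Suppose every application has a non-expanding profile. Then, in every network, every loop-free strategy with $T(\phi)<\infty$ is stable, and $\sup_t \mathbb E Z(t)<\infty$.*

*Proof.* We use two published results. First, a FIFO fluid model is stable if its routing matrix is substochastic with spectral radius below one, its mean service times depend only on the station, and all utilizations are below one [5]. Second, with Poisson arrivals and i.i.d. service times of finite variance, stability of the fluid model implies positive Harris recurrence and bounded mean queue lengths [15], [16].

Let a class be a pair (queue, stage), and let $P$ be the routing matrix between classes. In the fluid equations, multiply all amounts of class $l$ by its packet size $L(l)$. The result is a FIFO fluid model with routing matrix $\tilde P_{ll'}=P_{ll'}L(l')/L(l)$ and the same utilizations.

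The matrix $\tilde P$ is similar to $P$, and it is substochastic because sizes do not increase. All classes on link $e$ now have mean service time $1/\mu_e$, and each processor queue has one class. Both results therefore apply. ∎

The hypothesis of Theorem 1 cannot be weakened for any profile.

**Theorem 2.** *Let $L$ be a profile with $L_{k+1}>L_k$ for some $k$. Let $L'$ be any profile, possibly $L$ itself, and let $0<\rho\le 1/4$. There is a finite network, with suitable capacities, speeds, workloads and applications, such that the following hold.*

1. *Applications with profile $L$ that carry at most a fraction $\rho$ of the input bits are present. All other applications have profile $L'$.*
2. *Problem (1) has a unique optimal flow. It gives each application one route, and all its utilizations are at most $\rho$.*
3. *Under every optimal strategy, $\Pr\{\liminf_{t\to\infty} Z(t)/t>0\}>0$. Almost surely, the network empties only finitely many times.*
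4. *Another strategy is stable and costs at most $1+5\rho$ times the minimum.*

For example, take $L=(1,1+\varepsilon)$ and $L'=(1,1)$. Almost all traffic then has constant size, and the rest grows once, by the factor $1+\varepsilon$.

The next two sections prove Theorem 2. Throughout, $R=L_{k+1}/L_k>1$.

## IV. Holding Traffic with Single-Step Computations

### A. Fluid Model

We first work with fixed routes through FIFO *stations*, and measure all amounts in bits. At one point of a route, its amount may be multiplied by $R$. We call this *conversion*. The *load* of a station is its total mean input rate divided by its capacity. A network is *acyclic* if its stations can be ordered so that every route visits them in increasing order.

In a *fluid solution*, each route has continuous, nondecreasing cumulative arrivals $A^{\rm in}$ and departures $A^{\rm out}$ at each of its stations. Here $A^{\rm in}(0)$ is the initial content. A station of capacity $\mu$ sends at total rate at most $\mu$, with equality while its total backlog $Q$ is positive. FIFO service means

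$$A^{\rm out}\big(t+Q(t)/\mu\big)=A^{\rm in}(t).$$

Thus fluid leaves in the proportions in which it arrived. If the station starts empty and $I(v,t)$ is its total input during $[v,t]$, then

$$Q(t)=\max_{0\le v\le t}\{I(v,t)-\mu(t-v)\}.\tag{2}$$

**Lemma 1.** *Every acyclic network has a constant $\Lambda$ with the following properties.*

*(a) Suppose two fluid solutions start with total content at most $\theta$, and their cumulative inputs differ by at most $\theta$ on $[0,t]$. Then all their cumulative flows differ by at most $\Lambda\theta$ on $[0,t]$.*

*(b) Suppose all loads are at most $1/4$. If the total content at time $t$ is $\theta\ge0$, and every route subsequently enters at no more than twice its mean rate, then the network is empty from time $t+\Lambda\theta$ on.*

*Proof.* Both parts follow by induction along the order of the stations.

For (a), the total output of a station is a Lipschitz function of its total input in the supremum norm. Up to the initial content, a route's departures by time $t$ equal its arrivals by a time $v$ at which total arrivals equal total departures by $t$. If $v'$ is the corresponding time in the second solution, the route's arrivals between $v$ and $v'$ are at most the total arrivals between them. These are $O(\theta)$.

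For (b), once all earlier stations are empty, a station has backlog $O(\theta)$ and input rate at most half its capacity. ∎

### B. The Delay Network

**Lemma 2.** *For $R>1$ and $0<\rho\le1/4$, there are $J$ and $X\ge1/\rho$ with the following property. Let $\zeta>0$, and take finitely many release times $t_q\ge3J$ and rates $\lambda_q>0$ with $\sum_q\lambda_q\le1$. There is an acyclic network, with all loads at most $\rho$, that carries:*

- *trigger routes of total mean rate $1$, each visiting one station;*
- *fuel routes of total mean rate at most $\zeta$, each converted once;*
- *output routes, no two sharing a station, grouped into streams of mean rates $\lambda_q$.*

*Only fuel routes are converted. Start the network empty. Let each trigger route enter at $X$ times its mean rate during $[0,1]$. Let all other input, including later trigger input, enter at its mean rate. Then stream $q$ delivers at most $\lambda_q$ by time $t_q$, and exactly $\lambda_qt$ by each time $t\ge t_q+2$. The network is empty from time $\max_qt_q+2$ on.*

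*Proof.* See Appendix A.

We call this solution *nominal*. The important point is that $X$ does not depend on the release times. One fixed pulse can hold the output streams for arbitrarily long.

The mechanism is as follows. When two bursts reach a station one after the other, the first can be stretched in time while the second is compressed. A fuel stream is compressed in this way through $N$ geometric scales, and is then converted. A fraction of the converted stream, stretched back through the same scales, compresses later fuel streams.

Because $R>1$, a fixed fraction is left over. This spare part can hold back other streams once at each of order $N$ scales. The cost of gathering fresh fuel does not grow with $N$, so for large $N$ the process sustains itself.

## V. Instability of the Delay-Optimal Strategy

### A. The Feedback Loop

We use the outputs of the delay network to produce a new trigger pulse, about twice as long as the first. The difficulty is that small perturbations could also travel around the loop and be amplified. We therefore add stations that block the loop until the new pulse is due.

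Take $X$ from Lemma 2. Put $c=1/(100X)$ and $u_i=3c(1+c/2)^{i-1}$, and let $m$ be the largest index with $u_m<1$. For a small $b>0$, define

$$g=4X+1+(m+\tfrac12)b,\qquad \eta=\frac{bc}{4g(X-1)},\qquad \xi=\sqrt\eta .$$

Apply Lemma 2 to the streams of Table I, with time rescaled so that the pulse occupies $[0,\eta]$. Each stream next passes through its own station, called its *cap*.

**Table I: Output streams ($1\le i\le m$)**

| Stream | Release time | Mean rate | Capacity of cap | Later stations |
|---|---|---|---|---|
| bias | $1$ | $20cX/(1+5c)$ | $4X$ | gate |
| control $i$ | $u_i$ | $cb$ | $3b/\xi$ | mixer $i$ |
| signal $i$ | $1$ | $6cb$ | $b/\xi$ | mixer $i$, gate |
| first control $0$ | $1$ | $2cb$ | $3b/\xi$ | mixer $0$ |
| signal $0$ | $1+\xi$ | $2cb$ | $b/\xi$ | mixer $0$, gate |
| second control $0$ | $1+2\xi$ | $10cb$ | $3b/\xi$ | mixer $0$ |

Each *mixer* has capacity $b$, and the *gate* has capacity $g$. The trigger routes enter at the gate, pass through a *shaper* of capacity $X$, and continue into the delay network. One *dummy* route, of mean rate $b\xi$, visits only mixer $0$. For small $b$, the hypotheses of Lemma 2 hold and all loads are at most $\rho$. In the loop, all routes are injected at their mean rates.

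A mixer is *closed* when it sends its signal at rate at most $b/4$. If any mixer is closed, the gate's input rate is at most

$$4X+1+mb+b/4=g-b/4.\tag{3}$$

**Definition 1.** Given a fluid or packet trajectory, move the time origin to $t_0$ and divide times and amounts by $M$. We call $(t_0,M)$ a *$\theta$-start* if the rescaled trajectory satisfies the following.

- (S1) At time $0$, the delay network and caps together hold at most $\theta$. Mixer $0$ holds at most $b/2$, each other mixer at most $2cb$, and the gate and shaper together at most $1$.
- (S2) On $[0,4c]$, the cumulative shaper output of each trigger route is within $\theta$ of its mean rate times $t+(X-1)\min\{t,\eta\}$.
- (S3) At time $4c$, the gate and shaper together hold at most $\theta$.

**Lemma 3.** *For small enough $b$, there is $\theta>0$ with the following property. Every fluid solution with the $\theta$-start $(0,1)$ has a $0$-start $(t',M')$ with $1<t'<1+6c$ and $3/2<M'<3$. At this start, the bounds in (S1) on the mixers, gate and shaper are strict. Moreover, the total backlog is at least $c^2b$ throughout $[c,1+10c]$.*

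*Proof.* See Appendix B.

The error at the new start is exactly zero. This prevents random fluctuations from accumulating over successive turns.

**Lemma 4.** *In the corresponding packet network, started empty, $\liminf_{t\to\infty} Z(t)/t>0$ with positive probability.*

*Proof.* See Appendix C.

Lemmas 3 and 4 hold for any acyclic delay network with loads at most $\rho$ whose nominal solution has the properties in Lemma 2.

### B. Optimality of the Routes

**Lemma 5.** *The delay network can be modified, preserving these properties, so that the loop embeds in an instance of (1) that satisfies parts 1, 2 and 4 of Theorem 2 and has the loop's routes as its optimal routes.*

*Proof.* See Appendix D.

*Proof of Theorem 2.* Take the instance of Lemma 5. Optimal strategies differ only at pairs (node, stage) that no packet reaches, so Lemma 4 applies to all of them. Each time the network empties, its future is an independent copy of the original process. By Lemma 4, the probability of emptying again is less than one. Hence the network almost surely empties only finitely many times. ∎

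## VI. Extension: Padding and Scheduling

An operator can pad packets, replacing $L$ by a profile $\hat L\ge L$. Call a profile *safe* if every loop-free strategy of finite cost is stable in every network whose applications have that profile. Theorems 1 and 2 give the following.

**Corollary 1.** *In the model of Section III, a profile is safe if and only if it is non-expanding. The least safe padding of $L$ is $\hat L_k=\max_{j\ge k}L_j$.*

Thus padding must be applied *before* an enlarging task. Running the optimization of [1] with $\hat L$ gives a stable strategy whenever the padded problem is feasible.

Alternatively, the operator can change the service discipline. If every link and processor uses processor sharing, the mean number of packets is exactly $T(\phi)$ for all profiles [4]. Theorem 2 therefore does not contradict the optimization results of [1]. It limits their interpretation as delay guarantees under FIFO.

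## VII. Conclusion

With Poisson inputs, FIFO links and per-task processor queues, finite M/M/1 cost guarantees stability in all networks exactly for chains that never enlarge their packets. For every other chain, the unique optimal flow can be unstable at arbitrarily low utilization. Our examples have very long routes, and we do not claim that networks of practical size behave this way. The shortest routes that permit instability with a single enlargement remain to be determined.

## Appendix

### A. Proof of Lemma 2

**Parameters.** Fix rationals $1<\gamma<\beta<\min\{R,2\}$. Since $1+\beta-\beta/\gamma-\gamma=(\gamma-1)(\beta-\gamma)/\gamma>0$, we can fix $\kappa\in(0,1)$, with $1/\kappa$ an integer, such that

$$(1+\kappa)^2<\gamma,\qquad 1+\beta-\kappa-(1+\kappa)\beta/\gamma>(1+\kappa)\gamma.\tag{4}$$

Put $w=\kappa/2$ and $X=J^4$. Here $J$ is a large integer depending only on $R$ and $\rho$. Constants in $O(\cdot)$ depend only on $R$.

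Let $D=\max_qt_q+1$. Choose $n$ so large that $\nu=26/((R-\beta)wn)$ satisfies $D\nu\le\min\{1,\zeta\}$. Put $d_i=5^{-i}w/2$ for $1\le i\le n$. Let $N$ be least with $2\gamma^{-N}\le d_n$, so that $N=O(n)$. Define

$$\ell_r=\gamma^{-r},\qquad h_r=(1+\beta)\ell_r-\ell_N\quad(0\le r\le N),\qquad h_{N+1}=0.$$

Choose $\Delta>0$ so that $1$ and all $d_i$ and $h_r$ are integer multiples of $\Delta$. For each $p\in\Delta\mathbb Z\cap[J,D]$, there is a fuel stream $p$ of mean rate $\lambda=\nu\Delta$. The total fuel rate is at most $D\nu$.

**Streams.** For a fuel or output stream of mean rate $y$, observed at some point, let $\sigma(t)$ be its cumulative amount divided by $y$. This function is strictly increasing and satisfies $\sigma(t)\le t$. Let $\tau=\sigma^{-1}$, so that the fluid of *index* $u$ passes at time $\tau(u)$. The stream is *steady after* $f$ if $\sigma(t)=t$ for all $t\ge f$.

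A *part* of a stream takes the same fraction of each of its routes, and so has the same $\sigma$. Uniting streams averages their functions $\sigma$. Repeated cutting and uniting produces finitely many routes.

A stream is *held until* $s$ if

$$\tau(1)\ge s,\qquad \text{it is steady after } s+w,\qquad \sigma'\le4s/w.$$

Fuel $p$ is *compressed to level* $r$ if

$$\tau(1)\ge p-(1+\kappa)\ell_r,\qquad\text{it is steady after }p,\qquad\sigma'\le(1+\kappa)p/\ell_r.$$

Each fuel $p$ will be held until $p-1$, compressed to levels $0,\dots,N$, and then converted. The converted stream is cut into a *main part* of mean rate $\beta\lambda$ and a *spare part* of mean rate $(R-\beta)\lambda$.

**Step 1: Starting a hold.** Take a freshly injected stream of rate $y$, and let $s\in[J-1,2J]$. Send it through a station of capacity $\mu=4ys/w$, together with a trigger route of mean rate $z=\mu s/X$.

The fluid of index $1$ leaves at time $(zX+y)/\mu\ge s$. For large $J$, we have $(y+z)/\mu\le w/(2s)$. The only busy period therefore ends by time $s/(1-w/(2s))\le s+w$. Hence the output is held until $s$. Note that $z=O(y/J^2)$.

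**Step 2: Extending a hold.** A part of converted fuel $p'$ is *ready for step* $d$ if

$$\tau(1)\ge p'-d,\qquad\tau(p')\le p'+d,\qquad\text{it is steady after }p'+d+w.$$

Readiness is preserved by uniting parts and by increasing $d$. A spare part is initially ready for step $d_n$, since $2\ell_N\le d_n$.

Let a stream of mean rate $y$ be held until $s=p'+d$, where $d=d_i$. Send it through a station of capacity $\mu=4y(s+d)/w$. Send with it a ready part of fuel $p'$, called the *pusher*, of mean rate

$$z=\frac{3d\mu}{p'-1}\le\frac{13dy}{w}.\tag{5}$$

We claim that the stream leaves held until $s+d$, and that the pusher leaves ready for step $5d$.

The pusher's fluid with indices in $[1,p']$ has amount $3d\mu$ and arrives during $[p'-d,s]$. The held fluid of index $1$ arrives no earlier than $s$. It therefore leaves no earlier than $p'+2d=s+d$.

The held stream arrives at rate at most $\mu$. By (2), the backlog is at most the pusher's cumulative input. So the pusher's index $p'$ leaves by time $s+zp'/\mu\le p'+5d$.

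It remains to show that the station is empty at $f=s+d+w$. By (2), it suffices to check $I(t,f)\le\mu(f-t)$ for all $t\le f$.

- For $t\ge s+w$, both inputs are steady.
- For $s\le t\le s+w$, the held stream contributes at most $\mu(s+w-t)+yd$. The pusher contributes at most $z(f-p')\le\mu d/2$. Also $y\le\mu/2$.
- For $t<s$, we have $I(t,f)\le(y+z)f\le\mu(w/2+4d)\le\mu w$.

Both outputs are thus steady after $f$. The bound on $\sigma'$ follows from the capacity $\mu$, which proves the claim.

**Step 3: Compression.** Suppose fuel $p$ is held until $p-1$. Send it alone through a station of capacity $(1+\kappa)\lambda p$. Its input is steady after $p-1+w$, and $\lambda p\le(1+\kappa)\lambda p(1-w)$. By (2), the station is empty at time $p$, so the output is compressed to level $0$.

Now suppose fuel $p$ is compressed to level $r-1$. We construct its level-$r$ station in two cases.

*Case 1: $p'=p-h_r\ge J$.* The station is shared with the main part of fuel $p'$. That part visits its stations in the order $r=N,N-1,\dots,1$, for as long as $p'+h_r\le D$. We show inductively that, on reaching level $r$, it is steady after $p'+h_{r+1}$ and satisfies

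$$\tau(1)\ge p'-(1+\kappa)\ell_N,\qquad \tau(u)\le a_r+\frac{(1+\kappa)\beta\ell_r}{\gamma}\,\frac{u}{p'}\quad(0\le u\le p'),\tag{6}$$

where

$$a_r=p'-(1-\kappa)\ell_N+\frac2J\sum_{j=r+1}^N\ell_j .$$

For $r=N$, compression to level $N$ gives $\tau(u)\le p'-(p'-u)\ell_N/((1+\kappa)p')$, which implies (6).

Put $x_2=(p-a_r)/\ell_r$ and $x_1=x_2-(1+\kappa)\beta/\gamma$. Then $x_2\ge1+\beta-\kappa-O(1/J)$, and (4) gives $x_1>(1+\kappa)\gamma$ for large $J$. Thus the main part's index $p'$ arrives by time $p-x_1\ell_r$, before index $1$ of fuel $p$.

Let $\psi(x)=I(p-x\ell_r,p)/(\lambda p)$. We have

$$\psi(x)\le\min\Big\{1,\frac{(1+\kappa)x}{\gamma}\Big\}+\beta\min\Big\{1,\frac{(x-x_1)_+}{x_2-x_1}\Big\}+O(x/J).\tag{7}$$

The first term accounts for fuel $p$. The second accounts for the main part's indices up to $p'$, by (6). The third accounts for its indices in $[p',p]$. These have total amount $\beta\lambda h_r$ and arrive steadily during the final $h_r-h_{r+1}\ge(1-1/\gamma)h_r$ time units before $p$.

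Let $\omega=\sup_x\psi(x)/x$, and give the station capacity $\mu=\omega\lambda p/\ell_r$. By (2), it is empty at time $p$, so both outputs are steady after $p$.

Take $x=(h_r+(1+\kappa)\ell_N)/\ell_r$, which lies in $[1+\beta,1+\beta+\kappa]$. All indices in $[1,p]$ of fuel $p$, and all indices in $[1,p']$ of the main part, arrive in $[p-x\ell_r,p]$. Hence $\omega\ge(1+\kappa/2)^{-1}-O(1/J)$.

In the other direction, (7) gives

$$\frac{\psi(x)}x\le\begin{cases}(1+\kappa)/\gamma+O(1/J),&x\le x_1,\\ \max\{1/x_1,\,(1+\beta)/x_2\}+O(1/J),&x\ge x_1.\end{cases}$$

The second bound is at most $(1-\kappa/2)^{-1}+O(1/J)$. For large $J$, it follows that

$$(1+2\kappa/3)^{-1}\le\omega\le1+\kappa.$$

By (4), the supremum is attained at some $x^*>x_1$. The station then sends at full rate throughout $[p-x^*\ell_r,p]$.

Index $1$ of fuel $p$ arrives inside this interval. The input that follows it up to time $p$ is at most $\lambda p+\beta\lambda h_r$. It therefore leaves no earlier than

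$$p-\frac{\lambda p+\beta\lambda h_r}{\mu}\ge p-(1+\kappa)\ell_r .$$

Together with $\omega\le1+\kappa$, this shows that fuel $p$ is compressed to level $r$.

At most an amount $\lambda$ of fuel $p$ arrives before the main part's index $p'$. By (2), the main part's index $u\le p'$ leaves by time

$$\max_{v\le u}\Big\{\tau(v)+\frac{\beta\lambda(u-v)}\mu\Big\}+\frac\lambda\mu\le a_r+(1+\kappa)\beta\ell_r\frac u{p'}+\frac{2\ell_r}J .$$

This is the upper bound in (6) for level $r-1$. The lower bound persists because passage times only increase.

*Case 2: $p-h_r<J$.* Here $p<J+3$. Use capacity $\mu=\lambda p/\ell_r$ and a trigger route whose mean rate $z$ solves

$$z(X-1+p)+\lambda p=\mu p .$$

Then $z\le\mu p/X$. The total input rate exceeds $\mu$ on $[0,1]$. On $[1,p]$ it is at most $(1+\kappa)\mu/\gamma+z<\mu$. Since $I(0,p)=\mu p$, the busy period is exactly $[0,p]$. Index $1$ leaves no earlier than

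$$p-\frac{\lambda p+z(1+\kappa)\gamma\ell_r}\mu\ge p-(1+\kappa)\ell_r .$$

So fuel $p$ is again compressed to level $r$.

**Step 4: Assembly.** Give fuel $p$ the *target* $p-1$. Cut output stream $q$ into $1/\Delta$ equal pieces, whose targets are the points of $\Delta\mathbb Z\cap[t_q,t_q+1)$. The total mean rate with targets in any one residue class modulo $1$ is at most $D\lambda+\Delta\le2\Delta$.

Cut every fuel stream and every output piece, at its source, into $n$ equal parts. If the target is at most $2J$, Step 1 holds each part until the target. Otherwise, Step 1 holds each part until the point of $(2J-1,2J]$ congruent to the target modulo $1$. Part $i$ then advances to the target by repeated use of Step 2 with $d=d_i$. The $n$ parts of a fuel stream are reunited before Step 3.

The spare part of fuel $p'$ supplies the pushers for $d_n,d_{n-1},\dots,d_1$, in that order. For each $d_i$, it is cut into the required pushers and an unused remainder, and is then reunited.

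We check that the spare part is large enough. The streams that need fuel $p'$ for step $d_i$ have targets in $1/d_i$ residue classes modulo $1$. By (5), their total demand is at most

$$\frac{13d_i}w\cdot\frac1{d_i}\cdot\frac{2\Delta}n=(R-\beta)\lambda .$$

The trigger rate used in Step 1 is $O(J^{-2})$. At level $r$, Case 2 occurs for at most $3\ell_r/\Delta$ values of $p$, and each uses rate at most $\lambda(J+3)^2/(\ell_rX)$. The total for Case 2 is $O(N\nu/J^2)=O(J^{-2})$, because $N=O(n)$. For large $J$, the total trigger rate is therefore below $1$. One more trigger route, with its own station of large capacity, makes it exactly $1$.

Label each station of Steps 1 and 2 by the time until which it holds its stream. Label the level-$r$ station of fuel $p$ by $p-\ell_r$, and place level-$0$ stations last among equal labels. The stations before conversion then appear in increasing order, with labels below $p$.

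After conversion, the main part visits the labels $p+\beta\ell_r-\ell_N$ for $r=N,N-1,\dots$. The spare part visits the labels $p+2d_i$ for $i=n,n-1,\dots$. Both sequences increase and exceed $p$. Hence the network is acyclic, and Steps 1–3 can be carried out by induction in this order.

Each station of Steps 1–3 has load $O(1/J)$, which is at most $\rho$ for large $J$. All stations are empty after time $D+1$. Each output route has its own stations and is finally held until a time in $[t_q,t_q+1)$. This proves the lemma. ∎

### B. Proof of Lemma 3

Constants in $O(\cdot)$ now depend only on $X$. We choose $b$ small first. We then choose $\theta$, which may depend on the whole network.

**Step 1: The loop stays blocked.** Suppose that at every time in $[4c,t]$ some mixer is closed. By (3) and (S3), the gate holds at most $\theta$ during this interval, and the shaper holds at most $2\theta$. With (S2), every trigger route is within $4\theta$ of its nominal cumulative input on $[0,t]$.

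By Lemma 1(a), for small $\theta$ each output stream $q$ is then within $\lambda_q\eta$ of nominal on $[0,t]$. We say that the solution is *accurate until* $t$. By (S1) and (S2), it is accurate until $4c$.

Suppose the solution is accurate until $t$, and consider a signal or control with release time $t_q$. Since $\eta=\xi^2$, its cap sends only $O(b\xi)$ before time $\min\{t,t_q+2\eta\}$.

If $t\ge t_q+\xi$, the cap is saturated from time $t_q+2\eta$ during an interval that ends before $t_q+\xi/2$. We call the fluid sent in this interval the stream's *batch*. Its amount is $\lambda_qt_q+O(b\xi)$. At later times $v\le t$, the cap's cumulative output is $\lambda_qv+O(b\xi)$.

While a control batch arrives at a mixer, the control has rate $3b/\xi$ and the signal has rate at most $b/\xi$. By FIFO, *a mixer is closed while it serves a control batch*, whatever arrives later.

Let $i\ge1$, and assume accuracy until $u_i+\xi$. Since $u_i\ge3c$, (S1) shows that mixer $i$ holds $O(b\xi)$ when its control batch begins to arrive. It is therefore closed on

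$$[u_i+O(\xi),\ (1+c)u_i-O(\xi)].$$

We have $u_{i+1}=(1+c/2)u_i$ and $u_1+\xi<4c$. For small $b$, consecutive closed intervals overlap, and each extends accuracy past $u_{i+1}+\xi$. By induction, some mixer is closed throughout $[4c,1+c/4]$, and the solution is accurate until $1+c/4$.

**Step 2: The mixers open.** All remaining signal and control batches reach their mixers during $[1,1+3\xi]$. Mixer $0$ holds $O(b\xi)$ at time $1$. Up to errors $O(\xi)$ in the endpoints, it behaves as follows:

- it is closed on $[1,1+2c]$;
- it serves its signal batch on $[1+2c,1+4c]$;
- it is closed on $[1+4c,1+14c]$.

In each closed interval it sends $O(b\xi)$ of signal in total. In the middle interval it sends $O(b\xi)$ of other fluid.

Mixer $i\ge1$ holds at most $cb+O(b\xi)$ at time $1$. It therefore serves its signal batch throughout $[1+3c/2,1+11c/2]$, together with only $O(b\xi)$ of other fluid.

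Some mixer is thus closed throughout $[4c,1+2c-O(\xi)]$. By (3), the gate and shaper become empty shortly after $4c$ and stay empty during the rest of this interval.

In the nominal solution, the delay network and all caps except the bias cap are empty after $1+3\xi$. By both parts of Lemma 1, for small $\theta$ they are *exactly* empty at time $1+c$ in our solution.

**Step 3: The gate fills.** The bias cap is saturated from time $1+2\eta$ until some time $\alpha>1+c$. Let $Q$ be the gate's backlog at $\alpha$, and put $t'=\alpha+Q/g$.

Trigger fluid that reaches the gate during $[1+c,\alpha]$ is mixed with bias of rate $4X$. It therefore leaves at no more than $g/(4X)\le2$ times its mean rate. So the shaper stays empty until $t'$. By Lemma 1(b), so do the delay network and the other caps.

The cumulative input of the bias cap is consequently $20cXv/(1+5c)+O(\eta)$ at times $v\in[1+2\eta,t']$. Equating this to its output gives $\alpha=1+5c+O(\xi)$. The bias cap is empty on $[\alpha,t']$.

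Consider the gate on $[1+3c/2,\alpha]$. By Step 2, its input rate minus $g$ is $b/2$ on $[1+2c,1+4c]$ and $-b/2$ elsewhere, up to a cumulative error $O(b\xi)$. Hence

$$Q=bc/2+O(b\xi),\qquad t'=1+5c+O(\xi).$$

**Step 4: The new pulse.** From $\alpha$ until $1+14c-O(\xi)$, mixer $0$ is closed. During this time the gate's backlog decreases until it vanishes, and then stays zero.

At time $\alpha$, there is no bias fluid upstream of the gate. The gate's total input during $[\alpha,v]$ is therefore at most

$$\big(1+20cX+(m+1)b\big)(v-\alpha)\le2(v-\alpha).$$

So the gate is empty from time $\alpha+Q/(g-2)$ on. Trigger fluid injected at time $v\ge\alpha$ leaves the gate by time $\max\{v,\ t'+2(v-\alpha)/g\}$. The shaper's input $Y(x)$ during $[t',t'+x]$ thus satisfies

$$\min\{gx/2,\ x+Q/g\}\le Y(x)\le x+Q/g.\tag{8}$$

Put $\eta'=Q/(g(X-1))$. Since $g/2\ge X$, (8) gives $Y(x)\ge Xx$ for $x\le\eta'$, and $Y(x)=x+Q/g$ for $x\ge\eta'$. The shaper therefore sends at rate exactly $X$ for a time $\eta'$, and at rate exactly $1$ afterwards. The trigger routes share this output in proportion to their mean rates, because the gate and shaper were empty at time $1+c$.

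Let $M'=\eta'/\eta=4Q/(bc)=2+O(\xi)$. Then $t'+4cM'=1+13c+O(\xi)$, which precedes the end of mixer $0$'s closed interval. Hence (S2) and (S3) hold at $(t',M')$ with zero error.

At time $t'$, the delay network, caps and shaper are empty, and the gate holds at most $Q$. Mixer $0$ holds at most $15cb$. Each other mixer holds at most

$$7cbt'-b(t'-1)+O(b\xi)\le3cb .$$

After division by $M'$, these give (S1), with the required strict inequalities.

Finally, consider the second control $0$. For $t\in[c,1]$, an amount at least $10cbt-O(b\xi)$ of it is waiting upstream of mixer $0$. For $t\in[1,1+10c]$, at least $4cb-O(b\xi)$ of it is still in the network. Both amounts exceed $c^2b$. ∎

### C. Proof of Lemma 4

Fix $b$ and $\theta$ as in Lemma 3. For $\delta>0$ and $M_0>0$, let $\mathcal E$ be the event that both of the following hold.

- For every route and every $s\ge0$, the number of arrivals in $(1,1+s]$ is within $\delta(M_0+s)$ of its mean.
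- For every route, station and $j$, the sum of the first $j$ service times is within $\delta(M_0+j)$ of its mean.

By the strong law of large numbers, $\Pr(\mathcal E)\to1$ as $M_0\to\infty$ for each fixed $\delta$.

**Continuation.** We claim that the following holds on $\mathcal E$ when $\delta$ is small and $M_0$ is large. Every $\theta$-start $(t_0,M)$ with $M\ge M_0$ and $1\le t_0\le4M$ is followed by a $\theta$-start $(t_1,M_1)$ with

$$1\le(t_1-t_0)/M\le1+6c,\qquad 3/2\le M_1/M\le3 .$$

In addition, the backlog is at least $c^2bM/2$ on $[t_0+cM,\ t_0+(1+10c)M]$.

Suppose not. Take a sequence of counterexamples with $\delta\to0$ and $M_0\to\infty$, and rescale each by its own $(t_0,M)$. The initial contents are bounded by (S1). On $[0,2]$, the arrival and service processes converge uniformly to their means.

The cumulative flows are asymptotically Lipschitz. A subsequence therefore converges uniformly, and the FIFO and non-idling equations pass to the limit. This is the standard fluid limit argument [15], [17, Ch. 4].

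The limit is a fluid solution with the $\theta$-start $(0,1)$. Lemma 3 gives it a later $0$-start, with strict inequalities in the bounds that do not involve $\theta$. By uniform convergence, all sufficiently late members of the subsequence satisfy the claim. This is a contradiction.

**Initialization.** Prescribe the arrivals during $[0,1]$ as follows, up to rounding. An amount $bM_0/4$ arrives on the dummy route. An amount $(X-1)\eta M_0$ arrives on the trigger routes, evenly interleaved in proportion to their mean rates. Nothing else arrives. This event has positive probability and is independent of $\mathcal E$.

Consider any fluid limit at $(1,M_0)$. Mixer $0$ serves dummy fluid, and so is closed, during $[0,1/4]$. The gate initially holds $(X-1)\eta$ of trigger fluid, and its further input by time $v$ is at most $2v$.

As in Step 4 of Appendix B, the gate soon empties and stays empty through time $4c$. Also (8) holds with $(X-1)\eta$ in place of $Q/g$. Thus (S2) and (S3) hold with zero error, and (S1) holds with room to spare. By the same compactness argument, $(1,M_0)$ is a $\theta$-start on $\mathcal E$ when $\delta$ is small and $M_0$ is large.

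**Iteration.** The condition $t_0\le4M$ is inherited, since $t_1\le6M\le4M_1$. So with positive probability there is an infinite sequence of starts $(t_j,M_j)$.

The intervals $[t_j+cM_j,\ t_j+(1+10c)M_j]$ overlap and cover all large times. On the $j$th interval, $t\le6M_j$ and the backlog is at least $c^2bM_j/2$. Packet sizes are bounded, so $\liminf Z(t)/t>0$. ∎

### D. Proof of Lemma 5

The *price* of a link carrying flow $F$ is its marginal cost $\mu/(\mu-F)^2$. Processor prices are defined in the same way. Call a link or processor *fast* if its load is at most $\rho$ and its capacity exceeds its largest nominal input rate. Inserting fast stations does not change the nominal solution. A long enough path of fast links can be given any prescribed positive total price.

**The graph.** Make every station a link. Give each station of the delay network its own two endpoints. Join the caps, mixers, gate and shaper head to tail, as their routes require.

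Make every route a separate application. All its remaining consecutive stations are joined by a private path of fast links, called a *connector*. Each route ends with a private terminal path.

Fuel applications have profile $L$. They run tasks $1,\dots,k$ on a private initial path, task $k+1$ at the point of conversion, and the remaining tasks on the terminal path. All other applications have profile $L'$ and run all their tasks on the terminal path. Each task has its own fast processor.

The terminal paths affect no other queue. We count connectors and initial paths as part of the delay network. Taking $\zeta=\rho L_k/L_0$ gives part 1 of Theorem 2.

**Removing short cycles.** Form a multigraph whose vertices are the original stations of the delay network and whose edges are the connectors between them. Since free groups are residually finite, it has finite covers of arbitrarily large girth.

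Take a cover with $S$ sheets. Give each station copy $1/S$ of the original capacity, and each lifted route $1/S$ of the original rate. Every station copy carries exactly one lift of each route through the original station. By induction along the acyclic order, the nominal solution is reproduced at scale $1/S$ on every copy. Loads are unchanged, output routes still share no station of the delay network, and the prices of the copied stations are multiplied by $S$.

**Choosing prices.** Before choosing the cover, let $H$ bound the number of connectors on a route. Let $\pi$ bound the sum of the prices of its original stations, including caps, mixers, gate and shaper. Put

$$B_1=\pi+H,\qquad B_2=\pi+H(B_1+1).$$

Choose a cover of girth greater than $2B_2$. Give each connector the price

- $S$ on an output route,
- $(B_1+1)S$ on a fuel route,
- $(B_2+1)S$ on a trigger route.

Apart from initial and terminal paths, an output route then has price at most $B_1S$, and a fuel route has price at most $B_2S$.

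Add all reverse links, with very small capacities. Make $w_i(a,j)$ very large whenever node $i$ is not designated for task $j+1$ of application $a$. Choose these values so that using any reverse link or undesignated processor costs more per packet than any entire designated route. It remains to check that each stage follows its unique cheapest forward path.

- A path competing with an output route cannot afford a fuel or trigger connector. Without these, the path from its source is forced.
- A path competing with a trigger route must use the gate, the shaper and a trigger connector. If this is not its own connector, it pays for additional links.
- A path competing with a stage of a fuel route cannot afford a trigger connector, so it remains in the delay network. It uses at most $B_2$ connectors. If it differed from the designated path, the two would form a cycle shorter than the girth.
- The dummy route is forced.

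Thus every application's route, including its processors, is its unique cheapest route under the marginal prices. The cost (1) is convex in the flows. Any other feasible flow decomposes into routes and cycles, and has strictly greater linearized cost. It therefore has strictly greater cost, which proves part 2.

**A stable alternative.** For each application, add a private bypass from its source to its destination, with its own processors. Use enough links and sufficient capacities that its loads would be at most $\rho$, and that its per-packet price at zero flow is $1+\rho$ times that of the optimal route. Add reverse links and undesignated workloads as before. A bypass leads only to its own application's destination, so the optimum remains unique.

If all applications use their bypasses, the network consists of disjoint subcritical tandem queues and is stable. Let $T^*$ be the minimum of (1). The total of flow times price at the optimum is at most $T^*/(1-\rho)$. The cost of the bypass strategy is therefore at most

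$$\frac{1+\rho}{(1-\rho)^2}\,T^*\le(1+5\rho)\,T^*$$

for $\rho\le1/4$. This proves part 4. ∎
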